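# How much does the Hyvärinen score depend on the order of the data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prequential Hyvärinen score allows Bayesian models to be compared under vague priors. Unlike the marginal likelihood, it changes when i.i.d. observations are permuted. We determine the size of this change for regular models. Moving each of $T$ observations by at most $w$ places can shift the score, in either direction, by an amount of exact order $w\log(2T/w)$, unless an explicit antisymmetric kernel vanishes. For reorderings within batches we obtain the sharp constant. Bounded reorderings therefore suffice to reverse the choice between nested models. For instance, if exponential lifetimes are tested in batches of at least 73 and recorded as they fail, the Weibull model is eventually preferred to the exponential one. Random shuffling does not always help: for tied misspecified models, the proportion of orderings that favor a given model is asymptotically uniform on $(0,1)$, under a nondegeneracy condition. On finite sample spaces with at least three points, the log-score is the only smooth scoring rule that escapes the $w\log(2T/w)$ law.

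**Keywords:** Bayes factor, exchangeability, model selection, prequential analysis, scoring rule

## 1 Introduction

### 1.1 Order dependence in prequential model comparison

Dawid and Musio (2015) and Shao, Jacob, Ding and Tarokh (2019) compare Bayesian models through the sum

$$\mathcal H_T(M)=\sum_{t=1}^T\mathcal H\big(y_t,p_M(dy_t|y_{1:t-1})\big),\qquad \mathcal H(y,p)=2\Delta\log p(y)+\|\nabla\log p(y)\|^2,$$

where $\mathcal H$ is the score of Hyvärinen (2005). This criterion is stable as priors become vague, but it is not a symmetric function of the data. Shao et al. (2019, Section 2.2) argue that the asymmetry is mitigated in large samples, because the limit of $\mathcal H_T/T$ does not involve the order. They also suggest averaging over random orderings, and do so in their experiment on nested models.

That argument covers orderings chosen independently of the observed values, whereas data sets are often stored partly sorted. It also concerns the scale $T$, whereas nested models are separated on the scale $\log T$. We thus ask how much reordering it takes to change the selected model.

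The closest earlier result is due to Fong and Holmes (2020). Within a class of predictive scores, they characterize the marginal likelihood by an exact coherence property, and they note that the Hyvärinen score lacks it. They do not quantify the failure. For data in their original order, Dawid and Musio (2015) derive the logarithmic penalty of Normal linear models, and Shao et al. (2019) conjecture a general form for it. Our starting point, that exchanging two updates produces an antisymmetric leading term, has an analog in the Lie brackets used to study gradient training (e.g. Sweeney, 2026). Bayesian updates commute, so here the term comes from evaluating with a loss other than the one used for learning. We sum these terms uniformly over all orderings, which is what allows the ordering to depend on the data.

Section 2 treats data-dependent orderings, Section 3 random orderings, and Section 4 other scoring rules. Section 5 discusses the scope of the results. All proofs are in Sections S1 to S6.

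### 1.2 Terminology and notation

The variables $Y,Y',Y_1,Y_2,\dots$ are i.i.d. with density $p_\star$ on $\mathbb R^d$, and $\mathbb E_\star$ is the corresponding expectation. A model consists of densities $p(y|\theta)$, for $\theta\in\mathbb T\subset\mathbb R^k$, and a prior. We write

$$\ell(y,\theta)=\log p(y|\theta),\qquad G=\nabla_y\ell,\qquad H(y,\theta)=\mathcal H(y,p(dy|\theta)),\qquad \bar\ell(\theta)=\mathbb E_\star\ell(Y,\theta).$$

The norm $\|\cdot\|_{C^r}$ is that of $C^r(\mathbb T)$. Every model is assumed to satisfy the following.

**Assumption A1.**

(a) *The set $\mathbb T$ is compact and convex, and the prior has a positive Lipschitz density.*

(b) *The function $\ell$ and its partial derivatives of order at most two in $y$ and at most three in $\theta$ are continuous on $\mathbb R^d\times\mathbb T$.*

(c) *The function $F(y)=1+\|\ell(y,\cdot)\|_{C^3}+\|G(y,\cdot)\|_{C^3}+\|H(y,\cdot)\|_{C^3}$ has finite moments of all orders under $p_\star$.*

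(d) *The function $\bar\ell$ has a unique maximizer $\theta^\star$, which is interior, and $I=-\nabla^2\bar\ell(\theta^\star)$ is positive definite.*

We allow $k=0$, meaning a single density. A model is called *well-specified* if $p_\star=p(\cdot|\theta^\star)$ and the usual information identity $\operatorname{Var}_\star\nabla_\theta\ell(Y,\theta^\star)=I$ holds.

An *ordering* is a permutation $\sigma$ of $\{1,\dots,T\}$. Its *displacement* is $|\sigma|=\max_t|\sigma(t)-t|$. Its set of *inversions* $\operatorname{Inv}(\sigma)$ consists of the pairs $i<j$ such that $j$ precedes $i$ in the list $\sigma(1),\dots,\sigma(T)$.

We write $\mathcal H_T^\sigma$ for the *H-score* of $(Y_{\sigma(1)},\dots,Y_{\sigma(T)})$. The *H-factor* $\mathrm{HF}_T^\sigma=\mathcal H_T^\sigma(M_2)-\mathcal H_T^\sigma(M_1)$ selects $M_1$ when it is positive. The superscript is omitted for the original order. In almost sure statements, the constant in $O(\cdot)$ may depend on the models and on the sample path, but never on $T$, $w$ or $\sigma$.

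## 2 H-score under data-dependent orderings

### 2.1 An expansion over inversions

Let $s(y)=\nabla_\theta\ell(y,\theta^\star)$ and $h(y)=\nabla_\theta H(y,\theta^\star)$. We define the *swap kernel*

$$\Omega(y,y')=s(y)^\top I^{-1}h(y')-s(y')^\top I^{-1}h(y).\tag{1}$$

It does not involve the prior. We write $\Omega\equiv0$ if $\Omega(Y,Y')=0$ almost surely. For a pair of models we set $\Omega_{21}=\Omega_2-\Omega_1$.

**Theorem 1.** *Almost surely, for all $T\ge1$, all $w\ge1$ and all orderings with $|\sigma|\le w$,*

$$\mathcal H_T^\sigma-\mathcal H_T=-\sum_{(i,j)\in\operatorname{Inv}(\sigma)}\frac{\Omega(Y_i,Y_j)}{j}+O(w).\tag{2}$$

The model may be misspecified. Since the exceptional null set is common to all orderings, $\sigma$ may be chosen after seeing the data.

### 2.2 Extreme and sorted orderings

Let $\mathcal B_w$ be the set of orderings that permute each complete batch $\{(b-1)w+1,\dots,bw\}$ and fix any remaining indices. For $w\ge2$, define

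$$\Lambda(y_{1:w})=\frac12\sum_{i<j}\Omega(y_i,y_j),\qquad A_w=\frac{\mathbb E_\star\Lambda^*(Y_{1:w})}{w(w-1)},$$

where $\Lambda^*$ is the maximum of $\Lambda$ over the $w!$ arrangements of its arguments. For example, $A_2=\mathbb E_\star|\Omega(Y,Y')|/4$.

**Theorem 2.** *The sequence $A_w$ is nonincreasing, and its limit $A_\infty$ is positive if and only if $\Omega\not\equiv0$. Almost surely, the following hold for all $2\le w\le T$.*

(a) *For either choice of sign,*

$$\max_{\sigma\in\mathcal B_w}\pm(\mathcal H_T^\sigma-\mathcal H_T)=(w-1)A_w\log(T/w)+O(w).$$

(b) *If $d=1$ and $\sigma\in\mathcal B_w$ sorts each batch in increasing order, then*

$$\mathcal H_T^\sigma-\mathcal H_T=(w-1)\kappa\log(T/w)+O(w),\qquad \kappa=\tfrac12\mathbb E_\star\big[\Omega(Y,Y')\mathbb 1\{Y<Y'\}\big].$$

**Corollary 1.** *Suppose $\Omega\not\equiv0$. Almost surely, there exist $c,C>0$ such that, for all large $T$, all $1\le w\le T$ and either sign,*

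$$c\,w\log(2T/w)\le\max_{|\sigma|\le w}\pm(\mathcal H_T^\sigma-\mathcal H_T)\le C\,w\log(2T/w).\tag{3}$$

These three results also hold for the H-factor, with $\Omega_{21}$ in place of $\Omega$. The corresponding value of $\kappa$ is denoted by $\kappa_{21}$.

When $\Omega\not\equiv0$, (3) shows that the limit $\mathcal H_T/T\to\mathbb E_\star H(Y,\theta^\star)$ holds uniformly over displacements at most $w_T$ if and only if $w_T=o(T)$. Over all orderings, the quantity

$$c_+=\liminf_{T\to\infty} T^{-1}\max_\sigma\mathcal H_T^\sigma-\mathbb E_\star H(Y,\theta^\star)$$

is positive, and it is almost surely constant by the Hewitt–Savage law. A well-specified model with $\Omega\not\equiv0$ can thus be made to lose, by a margin linear in $T$, to any fixed wrong density whose expected score exceeds that of $p_\star$ by less than $c_+$.

### 2.3 Well-specified and nested models

Let $L=\Delta+\nabla\log p_\star\cdot\nabla$, and let $V\subset L^2(p_\star)$ be the span of the components of $s$. We call two models *nested* if $k_1<k_2$, $p_1(y|\theta_1)=p_2(y|\theta_1,\eta^\star)$ for all $\theta_1$, and $\theta_2^\star=(\theta_1^\star,\eta^\star)$. In that case $V_1\subset V_2$.

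**Proposition 1.** *Consider a well-specified model, and let the components of $\phi$ form an orthonormal basis of $V$.*

(a) *We have $\Omega(y,y')=2\phi(y)^\top L\phi(y')-2\phi(y')^\top L\phi(y)$. Moreover, $\Omega\equiv0$ if and only if $LV\subseteq V$.*

(b) *If $d=1$, then $\kappa=-2\int p_\star^2\,\phi^\top\phi'\,dy$.*

(c) *If $\dim V=1$ and $\alpha(y)\in[0,2\pi)$ is the polar angle of $(\phi(y),2L\phi(y))$, then*

$$A_w=\tfrac12\mathbb E_\star\big[\Omega(Y,Y')\mathbb 1\{\alpha(Y)<\alpha(Y')\}\big]+O(w^{-1/2}).$$

*For nested well-specified models, the same statements hold for $\Omega_{21}$, with $V$ replaced by the orthogonal complement $V_2\ominus V_1$.*

The condition $LV\subseteq V$ is equivalent to the criterion of Nagai and Yano (2026, Theorem 3) for the asymptotic efficiency of score matching. It holds for the nested Normal models in Section S7.5 of Shao et al. (2019), since $y$ and $y^2-1$ are eigenfunctions of $L$ under $\mathcal N(0,1)$. The leading effects described here are therefore absent from that experiment.

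For nested well-specified models, set $\delta_{21}=\sum_a\mathbb E_\star\|\nabla\phi_a(Y)\|^2>0$, where $(\phi_a)$ is an orthonormal basis of $V_2\ominus V_1$. With orthogonal parameters, this is the penalty conjectured by Shao et al. (2019). It is the baseline against which we measure reorderings.

**Corollary 2.** *For nested well-specified models, $\mathrm{HF}_T/\log T\to\delta_{21}$ almost surely. Moreover, the following hold almost surely, with $T\to\infty$ along multiples of the batch size $w$.*

(a) *If $d=1$ and each batch is sorted in increasing order, then $\mathrm{HF}_T^\sigma/\log T\to\delta_{21}+(w-1)\kappa_{21}$.*

(b) *If $\Omega_{21}\not\equiv0$, then for any given $x\in\mathbb R$ there are a fixed $w$ and a rearrangement of $(Y_t)_{t\ge1}$ within batches of size $w$ such that $\mathrm{HF}_T^\sigma/\log T\to x$.*

Together with Theorem 1, this gives a dichotomy. Either bounded displacements change the H-factor by a bounded amount, or they can give its logarithmic penalty any real coefficient.

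### 2.4 Illustration with lifetime models

Suppose that items are put on test $w$ at a time, and that their lifetimes are recorded as they fail. Each batch is then sorted. This has no effect on the likelihood, the posterior or the Bayes factor at the end of a batch.

Let the lifetimes $X$ be standard exponential. We score $Y=\log X$, so that the sample space is $\mathbb R$. The Weibull model is

$$\ell(y,\theta,\beta)=\log\beta+\beta(y-\theta)-e^{\beta(y-\theta)},$$

and the exponential model corresponds to $\beta=1$. Assumption A1 holds with uniform priors on arbitrarily large compact rectangles of $\mathbb R\times(0,\infty)$ that contain $(0,1)$ in their interior. The constants below are computed in Section S6.

*Known against unknown scale.* Let $M_1$ be the true density and $M_2$ the exponential model. Then $\delta_{21}=2$ and $\kappa_{21}=-1/4$, so that

$$\mathrm{HF}_T^\sigma/\log T\to(9-w)/4.$$

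For $w\ge10$, the larger model is eventually selected, almost surely.

*Exponential against Weibull.* With $\zeta=\pi^2/6$, we have

$$\delta_{21}=2+\frac1\zeta\approx2.60793,\qquad \kappa_{21}=-\frac{2\zeta-1-4\log2+2\log^22}{8\zeta}\approx-0.036338.$$

The exponential model is eventually selected if $w\le72$, and the Weibull model if $w\ge73$.

In both comparisons, the log-Bayes factor in favor of the smaller model is $\frac12\log T+O_P(1)$ for every $w$.

## 3 H-score under random orderings

We now hold the data set fixed and study the H-factor across all $T!$ orderings. Two models are called *tied* if $p_1(\cdot|\theta_1^\star)=p_2(\cdot|\theta_2^\star)$. This includes nested misspecified models, where the extra parameter does not improve the limiting fit.

**Theorem 3.**

(a) *For nested well-specified models and every bounded Lipschitz function $g$,*

$$\frac1{T!}\sum_\sigma g\left(\frac{\mathrm{HF}_T^\sigma-\delta_{21}\log T}{\sqrt{\log T}}\right)\longrightarrow\int g\,d\mathcal N\big(0,\tfrac12\mathbb E_\star\Omega_{21}(Y,Y')^2\big)\quad\text{in probability.}$$

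(b) *For tied models, let $\xi(y)=\mathbb E_\star\Omega_{21}(y,Y')$ and suppose that $\mathbb E_\star\xi(Y)^2>0$. Then*

$$\frac1{T!}\#\{\sigma:\mathrm{HF}_T^\sigma>0\}\xrightarrow{\ \mathcal D\ }\operatorname{Unif}(0,1).$$

In case (b), two analysts who independently shuffle the same data select different models with probability tending to $\int_0^12u(1-u)\,du=1/3$.

As an example, return to the first comparison of Section 2.4. Let $X$ now have any density with mean one such that $X$ and $\log X$ have all their moments. Then $\xi(y)=(e^y-1)(4-2\mathbb E_\star X^2)$. Part (b) thus applies whenever $\mathbb E_\star X^2\neq2$, however slight the misspecification. The Bayes factor still selects $M_1$ with probability tending to one.

The fluctuation behind (b) is the recursive estimation error studied in forecast evaluation by West (1996). The uniform law arises because its variance splits equally between the unordered sample and the ordering. Huggins and Miller (2023) find a similar uniform limit for posterior model probabilities averaged over bootstrap samples.

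## 4 Other scoring rules for discrete observations

Let the sample space be finite, with at least three points. Let $S(y,q)$ be any infinitely differentiable function of the positive probability mass function $q$. We do not require propriety or locality.

**Theorem 4.** *Exactly one of the following holds.*

(a) *We have $S(y,q)=\lambda\log q(y)+b(y)$ for some constant $\lambda$ and function $b$. The prequential score of every model is then independent of the ordering.*

(b) *There exist a distribution $p_\star$ and a well-specified one-parameter model whose prequential score satisfies (3).*

This complements the exact characterization of Fong and Holmes (2020) with a gap. A smooth rule whose range over orderings is $o(T)$ for all these models must have range zero. The discrete H-score of Shao et al. (2019) is a nonconstant rational function of $q$, so it falls under (b).

## 5 Discussion

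Corollary 2 shows that data should be shuffled before H-scores are computed, even when the sample is large and the recorded order is only locally related to the values. For nested well-specified models, Theorem 3 shows that one shuffle suffices asymptotically, with a relative error of order $(\log T)^{-1/2}$. For tied misspecified models, shuffling can leave the selection random at every sample size.

Our results concern regular i.i.d. models on compact parameter sets. The leading constants do not depend on the prior or on the size of the set, but improper priors and singular models are not covered. For unrestricted orderings we obtain the exact order $T$, and we do not identify the constant.

---

# Supplement

## S1 Intermediary results

We write $F_i=F(Y_i)$ and note that $|\Omega(y,y')|\le CF(y)F(y')$. When two models are involved, $F$ is the sum of their envelopes. The four lemmas below are proved in Section S5.

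**Lemma 1.** *Almost surely,*

$$\Big\|\sum_{i\le t}\ell(Y_i,\cdot)-t\bar\ell\Big\|_{C^2}+\Big|\sum_{i\le t}F_i-t\,\mathbb E_\star F\Big|=O(t^{3/5}).\tag{s1}$$

*For fixed $m\ge1$ and $a>0$, we also have $\sum_{i\le t}F_i^m=O(t)$ and*

$$\sum_{i>w}\frac{F_i^m}{i^{1+a}}=O(w^{-a}),\qquad\sum_{w<i\le T}\frac{F_i^m}i=O\big(\log(2T/w)\big),\qquad\sum_{i<j\le N}\frac{F_iF_j}j=O(N).\tag{s2}$$

The next lemma is a uniform version of the classical Laplace expansion (Kass, Tierney and Kadane, 1990).

**Lemma 2.** *There exist $\varepsilon_0,C>0$ with the following property. Suppose that $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $\|f-\bar\ell\|_{C^2}\le\varepsilon$. Let $\Theta$ have density proportional to the prior times $e^{nf}$. Then, for all $a,b\in C^2(\mathbb T)$,*

$$\|\mathbb E\Theta-\theta^\star-I^{-1}\nabla f(\theta^\star)\|\le C\varepsilon^2,\qquad\mathbb E\|\Theta-\theta^\star\|^3\le C\varepsilon^3,\tag{s3}$$

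$$\big|n\operatorname{Cov}(a(\Theta),b(\Theta))-\nabla a(\theta^\star)^\top I^{-1}\nabla b(\theta^\star)\big|\le C\varepsilon\|a\|_{C^2}\|b\|_{C^2},\tag{s4}$$

$$\mathbb E|a(\Theta)-\mathbb Ea(\Theta)|^3\le Cn^{-3/2}\|a\|_{C^1}^3.\tag{s5}$$

**Lemma 3.** *Let $y,y'$ be consecutive observations in a sequence, preceded by a list $A$. Suppose that, for all $\gamma,\gamma'\in[0,1]$, the function*

$$f=\frac1n\Big(\sum_{z\in A}\ell(z,\cdot)+\gamma\ell(y,\cdot)+\gamma'\ell(y',\cdot)\Big)$$

*satisfies the hypothesis of Lemma 2. Then exchanging $y$ and $y'$ changes the H-score by $-\Omega(y,y')/n$, up to an error of at most $C\varepsilon F(y)^2F(y')^2/n$.*

We use the following identity of Dawid and Musio (2015), which is also equation (5) of Shao et al. (2019):

$$\mathcal H\big(y,p(dy|A)\big)=\mathbb E H(y,\Theta)+\mathbb E\|G(y,\Theta)-\mathbb EG(y,\Theta)\|^2,\qquad\Theta\sim p(d\theta|A,y).\tag{s6}$$

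It follows by differentiating under the integral sign, which A1(a) and A1(b) permit. In particular, the score of $y$ is at most $2F(y)^2$ in absolute value, whatever precedes it.

A linear change of parameter leaves $\Omega$ unchanged, so we may assume $I=\mathrm{Id}$ when convenient. For a well-specified model with this normalization, define

$$J_{ab}=\mathbb E_\star[\nabla s_a\cdot\nabla s_b],\qquad \rho=h+2Js.$$

Differentiating $H$ at $\theta^\star$ gives

$$h=2Ls,\qquad\partial_a\partial_bH=2L(\partial_a\partial_b\ell)+2\nabla s_a\cdot\nabla s_b.$$

We have $p_\star Lu=\operatorname{div}(p_\star\nabla u)$. If a $C^1$ vector field and its divergence are both integrable, then the divergence integrates to zero. Applying this to $p_\star\nabla s_a$, $p_\star s_b\nabla s_a$ and $p_\star\nabla\partial_a\partial_b\ell$ yields

$$\mathbb E_\star h=0,\qquad\mathbb E_\star[hs^\top]=-2J,\qquad\mathbb E_\star\nabla^2_\theta H(Y,\theta^\star)=2J.\tag{s7}$$

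Hence $\rho$ is centered and orthogonal to $V$.

**Lemma 4.** *Let $I=\mathrm{Id}$ and $\bar s_t=t^{-1}\sum_{i\le t}s(Y_i)$. Almost surely,*

$$\mathcal H_T-\sum_{t\le T}H(Y_t,\theta^\star)=\sum_{t=2}^Th(Y_t)^\top\bar s_{t-1}+O(T^{1/5}).\tag{s8}$$

*If the model is well-specified, the left-hand side also equals*

$$\operatorname{tr}(J)\log T-T\,\bar s_T^\top J\bar s_T+\sum_{t=2}^T\rho(Y_t)^\top\bar s_{t-1}+O(1).\tag{s9}$$

By (s1), $\bar s_t=O(t^{-2/5})$. Thus (s8) implies the limit of $\mathcal H_T/T$ used in Section 2.2.

## S2 Proofs for data-dependent orderings

### S2.1 Proof of Theorem 1

Fix a sample path on which Lemma 1 holds, and let $|\sigma|\le w$. Every inversion $(i,j)$ satisfies

$$j-w\le\sigma^{-1}(j)<\sigma^{-1}(i)\le i+w,$$

so that $j-i<2w$. Let $K\ge5$ be an integer, to be chosen independently of $T$, $w$ and $\sigma$.

*The initial segment.* Put $N=\min(T,Kw)$. Obtain $\sigma'$ from $\sigma$ by rearranging its first $N$ entries in increasing order of index. These entries are at most $N+w$. Posteriors depend only on the set of past observations, so the terms of the score after position $N$ are unchanged. By (s6),

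$$|\mathcal H_T^\sigma-\mathcal H_T^{\sigma'}|\le4\sum_{i\le N+w}F_i^2=O(w).$$

We have $\operatorname{Inv}(\sigma')\subseteq\operatorname{Inv}(\sigma)$. The removed inversions have $j\le N+w$, so they contribute $O(w)$ to the sum in (2), by (s2). It therefore suffices to prove (2) for $\sigma'$. In each remaining inversion $(i,j)$, the index $i$ occupies a position beyond $Kw$, and thus $i>(K-1)w$.

*The remaining inversions.* Running bubble sort backwards, we reach $\sigma'$ from the identity by adjacent exchanges, each of which creates one new element of $\operatorname{Inv}(\sigma')$. No intermediate ordering inverts a pair of indices at distance $2w$ or more.

When $(i,j)$ is exchanged, every index $u\le i-2w$ therefore precedes the pair, and no index $u\ge i+2w$ does. The set of predecessors differs from $\{1,\dots,j\}$ only at indices with $|u-j|<4w$. Since $j>4w$, (s1) shows that the functions of Lemma 3, with $n=j$, satisfy

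$$\|f-\bar\ell\|_{C^2}\le\frac1j\Big(O(j^{3/5})+\sum_{|u-j|<4w}F_u\Big)\le C_1\Big(j^{-2/5}+\frac wj\Big)=:\varepsilon_j.$$

Here $C_1\ge1$ does not depend on $K$. Choose $K$ so that $C_1\{(K-1)^{-2/5}+(K-1)^{-1}\}\le\varepsilon_0$. Lemma 3 then applies to every exchange, and the leading terms add up to the sum in (2).

To bound the errors, note that $\varepsilon_j/j$ is decreasing, that $2F_i^2F_j^2\le F_i^4+F_j^4$, and that each index belongs to fewer than $4w$ inversions. Hence

$$\sum_{(i,j)\in\operatorname{Inv}(\sigma')}\frac{\varepsilon_j}jF_i^2F_j^2\le2wC_1\sum_{u>w}\big(u^{-7/5}+wu^{-2}\big)F_u^4=O(w),$$

by (s2). □

### S2.2 Proof of Theorem 2

*The constants.* For any arrangement of $w+1$ points, the values of $\Lambda$ on its $w+1$ sublists of length $w$ add up to $(w-1)\Lambda$. Applying this to an optimal arrangement and taking expectations gives $A_{w+1}\le A_w$.

Reversing a list changes the sign of $\Lambda$. The minimum of $\Lambda$ is therefore $-\Lambda^*$.

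Let $\nu(D_1,D_2)=\mathbb E_\star[\Omega(Y,Y')\mathbb 1\{Y\in D_1,Y'\in D_2\}]$. By antisymmetry, $\nu(D,D)=0$. If $\nu$ also vanished on all disjoint pairs, then by additivity it would vanish on all pairs, and we would have $\Omega\equiv0$. So if $\Omega\not\equiv0$, there are disjoint sets with $\nu(D_1,D_2)\ne0$.

List first the points in $D_1$, then those in $D_2$, then the others. Exchanging the first two groups shows that

$$2\Lambda^*(Y_{1:w})\ge\Big|\sum_{Y_i\in D_1,\,Y_j\in D_2}\Omega(Y_i,Y_j)\Big|.$$

Thus $A_w\ge|\nu(D_1,D_2)|/2$ for every $w$. Conversely, $\Omega\equiv0$ gives $A_w=0$.

*Reduction to batches.* Let $B=\lfloor T/w\rfloor$ and $\sigma\in\mathcal B_w$. In (2), replace $1/j$ by $1/(bw)$ whenever $j$ lies in batch $b$. The first batch contributes $O(w)$ before and after this replacement. For the other batches, $|1/j-1/(bw)|\le w/j^2$, so the total change is at most $Cw^2\sum_{u>w}F_u^2/u^2=O(w)$. Consequently,

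$$\mathcal H_T^\sigma-\mathcal H_T=\sum_{b\le B}\frac{\Lambda_b^\sigma-\Lambda_b}{bw}+O(w),\tag{s10}$$

where $\Lambda_b$ and $\Lambda_b^\sigma$ are the values of $\Lambda$ on batch $b$ before and after reordering.

The sum in (s10) can be optimized batch by batch. Let $Z_b=\Lambda_b^\sigma-\Lambda_b$ for the maximizing, the minimizing or the sorted arrangement. In the sorted case,

$$\Lambda_b^\sigma=\frac12\sum_{i<j}\Omega(Y_i,Y_j)\operatorname{sign}(Y_j-Y_i),$$

where the sum runs over the batch. For each $w$, the $Z_b$ are i.i.d. Since $\mathbb E_\star\Lambda_b=0$, their mean is $w(w-1)$ times $A_w$, $-A_w$ or $\kappa$, respectively.

*Uniform concentration.* In all three cases, replacing one observation $Y_i$ by an independent copy $Y_i'$ changes $Z_b$ by at most $C(F_i+F(Y_i'))\sum_{j\ne i}F_j$, where the sum runs over the batch. This bound has $L^4$ norm at most $Cw$. Burkholder's inequality, applied to the Doob martingale of $Z_b$, gives $\|Z_b-\mathbb E_\star Z_b\|_{L^4}\le Cw^{3/2}$.

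Applying the inequalities of Doob and Burkholder across batches, we get

$$\Big\|\sup_{B\ge1}\Big|\sum_{b\le B}\frac{Z_b-\mathbb E_\star Z_b}{bw}\Big|\Big\|_{L^4}\le Cw^{1/2}.$$

The supremum therefore exceeds $w$ with probability at most $Cw^{-2}$. By the Borel–Cantelli lemma, it is almost surely $O(w)$, simultaneously for all $w$. Both expansions now follow from (s10) and $\sum_{b\le B}1/b=\log(T/w)+O(1)$. □

### S2.3 Proof of Corollary 1

In (2), the inversions with $j\le4w$ contribute $O(w)$. The others contribute at most $Cw\sum_{w<u\le T}F_u^2/u$. By (s2), this gives the upper bound.

Orderings in $\mathcal B_{w+1}$ have displacement at most $w$. For $w<T$, Theorem 2 thus gives the lower bound $wA_\infty\log(T/(w+1))-O(w)$. For a small enough $\eta>0$, depending on the sample path, this is at least $\frac12A_\infty w\log(2T/w)$ whenever $w\le\eta T$.

For $w>\eta T$, use the bound at $\lfloor\eta T\rfloor$, the monotonicity of the maximum in $w$, and the inequality $w\log(2T/w)\le T$. □

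Subtracting (2) for two models gives (2) for the H-factor. Sections S2.2 and S2.3 use only (2), antisymmetry and the envelope bound, so they also apply to $\Omega_{21}$.

### S2.4 Proof of Proposition 1

(a) Take $I=\mathrm{Id}$, so that the components of $s$ form an orthonormal basis of $V$. The formula follows from $h=2Ls$, and it does not depend on the choice of orthonormal basis. For nested models, extend a basis of $V_1$ to one of $V_2$ and subtract.

In either case, the matrix $\mathbb E_\star[(L\phi)\phi^\top]$ is symmetric by (s7). The projection of $L\phi$ onto $V$ therefore cancels from the formula. If $r$ denotes the residual of this projection, then

$$\Omega(y,y')=2\phi(y)^\top r(y')-2\phi(y')^\top r(y),\qquad\mathbb E_\star\Omega(Y,Y')^2=8\,\mathbb E_\star\|r\|^2.$$

This proves the criterion.

(b) Since $\mathbb E_\star\phi=0$ and $p_\star L\phi=(p_\star\phi')'$,

$$\kappa=\mathbb E_\star\big[\phi(Y)^\top L\phi(Y')\operatorname{sign}(Y'-Y)\big]=2\int(p_\star\phi')'(y)^\top\Big(\int_{-\infty}^yp_\star\phi\Big)dy.$$

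The inner integral is bounded. The function $p_\star\phi'$ vanishes at infinity, because it and its derivative are integrable. Integration by parts gives the claim.

(c) Let $v_i=(\phi(Y_i),2L\phi(Y_i))$. These vectors are centered, and $\Omega(Y_i,Y_j)=\det(v_i,v_j)$. Thus $\Lambda$ is the signed area of the closed polygon with successive edges $v_1,\dots,v_w$ and $v_0=-\sum_{i\ge1} v_i$.

Let $\mathcal K$ be the convex polygon obtained by arranging these $w+1$ edges by polar angle. We claim that $\Lambda^*\le|\mathcal K|$. This is the classical principle of convex rearrangement (see Fáry and Makai, 1982), and we include an argument for signed areas.

If all the edges are parallel, both sides vanish. Otherwise, translate $\mathcal K$ so that it contains the origin, and set $N(v)=\max_{x\in\mathcal K}\det(x,v)\ge0$. Then $\sum_{i=0}^wN(v_i)=2|\mathcal K|$. Wulff's inequality (see Gardner, 2002) states that a simple counterclockwise polygon with edges $u_j$ and area $a$ satisfies $\sum_jN(u_j)\ge2\sqrt{a|\mathcal K|}$.

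After its edges are subdivided at intersections, any closed polygon with edges $v_0,\dots,v_w$ decomposes into simple loops and retraced segments. If the counterclockwise loops have areas $a_m$, we obtain $\sum_m\sqrt{a_m}\le\sqrt{|\mathcal K|}$. The signed area is then at most $\sum_ma_m\le|\mathcal K|$, which proves the claim.

Let $\Lambda^\circ$ be the value of $\Lambda$ when $v_1,\dots,v_w$ are arranged by angle. Then

$$\Lambda^\circ\le\Lambda^*\le|\mathcal K|\le\Lambda^\circ+\tfrac12\|v_0\|\sum_{i\ge1}\|v_i\|.$$

The last term has expectation $O(w^{3/2})$, by the Cauchy–Schwarz inequality. Pairs with equal angles, or with a zero vector, contribute nothing to $\Lambda^\circ$. Hence $\mathbb E_\star\Lambda^\circ=\frac12w(w-1)\,\mathbb E_\star[\Omega(Y,Y')\mathbb 1\{\alpha(Y)<\alpha(Y')\}]$. □

### S2.5 Proof of Corollary 2

In (s9), the quadratic term is $O(\log\log T)$ by the law of the iterated logarithm. The last sum is a martingale whose increments have variance $O(1/t)$. Since $\sum_t1/(t\log^2t)<\infty$, martingale convergence and Kronecker's lemma show that it is $o(\log T)$ almost surely. As $\operatorname{tr}J_2-\operatorname{tr}J_1=\delta_{21}$, the first assertion follows. Part (a) is then a consequence of Theorem 2(b).

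For (b), choose $w$ such that $(w-1)A_w\ge|x-\delta_{21}|$, and put $\lambda=(x-\delta_{21})/((w-1)A_w)$. Choose deterministic signs $\epsilon_b$ with $\sum_{b\le B}\epsilon_b=\lambda B+O(1)$. Arrange batch $b$ so that $\Lambda_b^\sigma=\epsilon_b\Lambda_b^*$.

The terms of (s10) are then independent, with summable variances. By summation by parts, their means add up to $(x-\delta_{21})\log B+O(1)$. Hence $\mathrm{HF}_T^\sigma-\mathrm{HF}_T=(x-\delta_{21})\log T+O(1)$ almost surely. □

## S3 Proof of Theorem 3

We normalize both models so that $I_j=\mathrm{Id}$. Every fixed ordering of the sample has the same law. Hence, if a remainder is $o_P(1)$ in the original order, the proportion of orderings in which it exceeds a fixed tolerance tends to zero in mean. Such remainders can be ignored.

### S3.1 Nested well-specified models

Stack $s=(s_1,s_2)$ and $\rho=(-\rho_1,\rho_2)$, and set $R(y,y')=s(y)^\top\rho(y')$. By (s9),

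$$\mathrm{HF}_T=\delta_{21}\log T+W_T+O_P(1),\qquad W_T=\sum_{t=2}^T\rho(Y_t)^\top\bar s_{t-1}.$$

Since $J_1$ and $J_2$ are symmetric, $\Omega_{21}(y,y')=R(y,y')-R(y',y)$. The expectation of $R(Y,Y')R(Y',Y)$ is a signed sum of the terms $\operatorname{tr}(\mathbb E_\star[\rho_js_l^\top]\,\mathbb E_\star[\rho_ls_j^\top])$. Each term vanishes, because $\rho_j$ is orthogonal to $V_l$ when $l\le j$. Therefore

$$v:=\mathbb E_\star R(Y,Y')^2=\tfrac12\mathbb E_\star\Omega_{21}(Y,Y')^2.$$

The conditional variance of $W_{t+1}-W_t$ is $Q_t=\bar s_t^\top\mathbb E_\star[\rho\rho^\top]\bar s_t$, which has mean $v/t$. For $u\le t$,

$$\operatorname{Cov}_\star(Q_u,Q_t)=(u/t)^2\operatorname{Var}_\star Q_u=O(t^{-2}).$$

Thus $\sum_{t<T}Q_t$ has variance $O(\log T)$, and $\sum_{t<T}Q_t/\log T\to v$ in probability. The fourth moments of the increments are $O(t^{-2})$, which implies the conditional Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $W_T/\sqrt{\log T}\to\mathcal N(0,v)$ in distribution.

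Let $n=\lfloor T/\log T\rfloor$. Since $\operatorname{Var}_\star(W_T-W_n)=O(\log\log T)$, we may replace $W_T$ by $W_n$. The average of $g(W_n/\sqrt{\log T})$ over all orderings is a U-statistic of degree $n$ in $T$ observations. The variance of such a statistic is at most $n/T$ times that of its kernel (Hoeffding, 1948). This variance tends to zero, while the mean tends to $\int g\,d\mathcal N(0,v)$. □

### S3.2 Tied models

Since $\mathbb E_\star s_j=0$, we have $\xi=s_2^\top\mathbb E_\star h_2-s_1^\top\mathbb E_\star h_1$. Replacing $h(Y_t)$ by its mean in (s8) removes a martingale with variance $O(\log T)$. The sums of the $H_j(Y_t,\theta_j^\star)$ cancel, because the models are tied. Writing $\xi_i=\xi(Y_i)$, we obtain

$$\mathrm{HF}_T=\sum_{i\le T}c_i\xi_i+o_P(\sqrt T),\qquad c_i=\sum_{t=i}^T\frac1t.$$

The weights satisfy

$$\sum_ic_i=T,\qquad\sum_ic_i^2=\sum_{t,u\le T}\frac1{\max(t,u)}=2T-\sum_{t\le T}\frac1t.$$

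Hence $\sum_i(c_i-1)^2\sim T$. Also $\sum_i|c_i-1|^3=O(T)$, since $c_i\le1+\log(T/i)$.

Let $\bar\xi$ be the sample mean and $\tau^2=\mathbb E_\star\xi^2$. Under an ordering $\sigma$, the leading term of the H-factor is

$$\sum_i\xi_i+\sum_ia_{i\sigma(i)},\qquad a_{ij}=(c_i-1)(\xi_j-\bar\xi).$$

We use the following theorem of Bolthausen (1984). If an array has zero row and column sums, $D^2=\sum_{i,j}a_{ij}^2/(T-1)>0$ and $\sigma$ is uniform, then the distribution function of $\sum_ia_{i\sigma(i)}/D$ is within $C\sum_{i,j}|a_{ij}|^3/(TD^3)$ of the standard Normal distribution function $\Phi$.

Here, almost surely, $D^2\sim\tau^2T$ and the bound is $O(T^{-1/2})$. The proportion of orderings with a positive H-factor is therefore

$$\Phi\Big(\frac1{\tau\sqrt T}\sum_{i\le T}\xi_i\Big)+o_P(1).$$

The argument of $\Phi$ is asymptotically standard Normal, which proves the claim. □

## S4 Proof of Theorem 4

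Fix a positive mass function $q$ and a nonzero vector $v$ with $\sum_yv(y)=0$. Consider $p_\star=q$ and the model $p(\cdot|\theta)=q+\theta v$, with a uniform prior on a small interval around zero. All predictive distributions lie in a compact subset of the open simplex. Individual scores are thus bounded, and $F$ can be taken constant. Define $\Omega$ by (1), with

$$s(y)=v(y)/q(y),\qquad h(y)=d_qS(y,q)[v].$$

We first check Lemma 3 for $S$. Let $\mathbb E_\gamma$ refer to the distribution proportional to $p(d\theta|A)p(y|\theta)^\gamma$, and let $q_\gamma=\mathbb E_\gamma p(\cdot|\Theta)$. By (s3), $q_\gamma=q+O(\varepsilon)$. By (s4),

$$\frac d{d\gamma}S(y',q_\gamma)=d_qS(y',q_\gamma)[v]\operatorname{Cov}_\gamma\big(\Theta,\ell(y,\Theta)\big)=\frac{h(y')I^{-1}s(y)+O(\varepsilon)}n.$$

Integrating over $\gamma\in[0,1]$ and antisymmetrizing gives Lemma 3. The proofs of Theorem 1, Theorem 2(a) and Corollary 1 then apply unchanged. Alternative (b) therefore holds unless $\Omega\equiv0$ for every $q$ and $v$.

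In that case, $h$ is proportional to $s$ for every $q$ and $v$. The linear map $v\mapsto(q(y)\,d_qS(y,q)[v])_y$ then has every nonzero tangent vector as an eigenvector. It is thus a scalar $\lambda(q)$, which is smooth in $q$. As one-forms on the open simplex,

$$dS(y,\cdot)=\lambda\,d\log q(y)\qquad\text{for every }y.$$

Taking exterior derivatives gives $d\lambda\wedge dq(y)=0$ for every $y$. With at least three points, $dq(y)$ and $dq(y')$ are linearly independent for $y\ne y'$. Hence $d\lambda=0$, and integration gives $S(y,q)=\lambda\log q(y)+b(y)$.

The prequential score is then $\lambda\log p(y_{1:T})+\sum_tb(y_t)$. This is symmetric in the data, so (a) holds and (b) fails. □

## S5 Proofs of intermediary results

### S5.1 Proof of Lemma 1

Take a $1/t$-net of $\mathbb T$ with $O(t^k)$ points. At each point, consider the centered sums of $\ell$ and of its first two derivatives. Their moments of order $2r$ are at most $C_rt^r$. By Markov's inequality, the probability that one of them exceeds $t^{3/5}$ in absolute value is $O(t^{k-r/5})$. This is summable for large $r$, so the Borel–Cantelli lemma applies.

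Passing from the net to $\mathbb T$ costs at most $Ct^{-1}\sum_{i\le t}(F_i+\mathbb E_\star F)=O(1)$. The same moment argument applies to $\sum_iF_i$. This proves (s1).

The strong law gives $\sum_{i\le t}F_i^m=O(t)$. The first two bounds in (s2) follow by splitting the range into dyadic blocks. The third follows from $j^{-1}\sum_{i<j}F_i=O(1)$. □

### S5.2 Proof of Lemma 2

By A1(d), $\bar\ell$ is strongly concave on a ball around $\theta^\star$ contained in $\mathbb T$. It also stays a positive distance below its maximum outside the ball of half that radius. For small $\varepsilon_0$, the function $f$ inherits both properties with uniform constants.

Its maximizer $\hat\theta$ therefore lies in the smaller ball and satisfies $\|\hat\theta-\theta^\star\|\le C\varepsilon$. On $\mathbb T$, we have

$$f(\theta)-f(\hat\theta)\le-c\|\theta-\hat\theta\|^2,\qquad\nabla^2f(\theta)=-I+O(\varepsilon+\|\theta-\hat\theta\|).$$

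Expanding the equation $\nabla f(\hat\theta)=0$ gives $\hat\theta-\theta^\star=I^{-1}\nabla f(\theta^\star)+O(\varepsilon^2)$.

Let $q$ be the density of $U=\sqrt n(\Theta-\hat\theta)$, rescaled so that $q(0)=1$. The log-prior is Lipschitz. On the support of $q$, we thus have

$$q(u)\le Ce^{-c\|u\|^2},\qquad\big|\log q(u)+\tfrac12u^\top Iu\big|\le C\varepsilon(1+\|u\|^3).$$

Outside the support, $\|u\|\ge c\sqrt n\ge c/\varepsilon$. Using $|e^x-e^{x'}|\le|x-x'|\max(e^x,e^{x'})$, and decreasing $c$ if necessary, we obtain on all of $\mathbb R^k$

$$\big|q(u)-e^{-u^\top Iu/2}\big|\le C\varepsilon(1+\|u\|^3)e^{-c\|u\|^2}.$$

It follows that $\mathbb EU=O(\varepsilon)$, that $\operatorname{Var}U=I^{-1}+O(\varepsilon)$, and that each moment of $U$ is bounded. This gives (s3) and (s5). Finally, (s4) follows from the expansion

$$\sqrt n\,\big(a(\Theta)-a(\hat\theta)\big)=\nabla a(\theta^\star)^\top U+O\big(\varepsilon\|a\|_{C^2}(1+\|U\|^2)\big)$$

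and the same expansion for $b$. □

### S5.3 Proof of Lemma 3

Only the scores of $y$ and $y'$ are affected by the exchange. The change equals $D(y',y)-D(y,y')$, where

$$D(y,y')=\mathcal H\big(y',p(dy'|A,y)\big)-\mathcal H\big(y',p(dy'|A)\big).$$

Let $\mathbb E_\gamma$ refer to the distribution proportional to $p(d\theta|A,y')p(y|\theta)^\gamma$. We differentiate the right-hand side of (s6) along this path. The derivative of the centering term contributes zero, so

$$D(y,y')=\int_0^1\operatorname{Cov}_\gamma\Big(H(y',\Theta)+\|G(y',\Theta)-\mathbb E_\gamma G(y',\Theta)\|^2,\ \ell(y,\Theta)\Big)d\gamma.$$

By (s4), the covariance involving $H$ equals $s(y)^\top I^{-1}h(y')/n$, up to an error of at most $C\varepsilon F(y)F(y')/n$. By Hölder's inequality and (s5), the covariance involving $G$ is at most $Cn^{-3/2}F(y)F(y')^2$ in absolute value. Since $n^{-1/2}\le\varepsilon$, the lemma follows. □

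### S5.4 Proof of Lemma 4

Translate so that $\theta^\star=0$. Write $s_t=s(Y_t)$, $h_t=h(Y_t)$ and $B_t=\nabla_\theta^2H(Y_t,0)$. Let $m_t$ be the posterior mean given $Y_{1:t}$.

By (s1), for large $t$, Lemma 2 applies with $n=t$ and $\varepsilon=O(t^{-2/5})$ to every tempered posterior between times $t-1$ and $t$. We apply (s3) at time $t$, and integrate (s4) along the tempering path. This gives

$$m_t=\bar s_t+O(t^{-4/5}),\qquad m_t-m_{t-1}=s_t/t+O(F_tt^{-7/5}).$$

The posterior covariance is $\mathrm{Id}/t+O(t^{-7/5})$, and the posterior mean of $\|\Theta\|^3$ is $O(t^{-6/5})$.

In (s6), expand $H$ to second order and apply (s4) to $G$. The $t$-th score minus $H(Y_t,0)$ equals

$$h_t^\top m_t+\tfrac12m_t^\top B_tm_t+\frac1t\Big(\tfrac12\operatorname{tr}B_t+\|\nabla s(Y_t)\|^2\Big)+O(F_t^2t^{-6/5}),$$

where the norm of the matrix $\nabla s$ is the Frobenius norm. By the estimates on $m_t$, this is

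$$h_t^\top m_{t-1}+\tfrac12\bar s_{t-1}^\top B_t\bar s_{t-1}+\frac{z_t}t+O(F_t^2t^{-6/5}),\tag{s11}$$

with $z_t=h_t^\top s_t+\frac12\operatorname{tr}B_t+\|\nabla s(Y_t)\|^2$.

Expression (s11) equals $h_t^\top\bar s_{t-1}+O(F_t^2t^{-4/5})$. Summing over $t$ proves (s8).

Now suppose that the model is well-specified. The remainders in (s11) are summable. By (s7), the three sequences

$$h_t^\top(m_{t-1}-\bar s_{t-1}),\qquad\bar s_{t-1}^\top\big(\tfrac12B_t-J\big)\bar s_{t-1},\qquad z_t/t$$

are martingale differences. Their conditional variances are almost surely $O(t^{-8/5})$, so the three series converge almost surely.

Write $\|x\|_J^2=x^\top Jx$ and recall that $h=\rho-2Js$. The left-hand side of (s8) is therefore

$$\sum_{t=2}^T\rho(Y_t)^\top\bar s_{t-1}+\sum_{t=2}^T\big(\|\bar s_{t-1}\|_J^2-2s_t^\top J\bar s_{t-1}\big)+O(1).$$

Using $t\bar s_t=(t-1)\bar s_{t-1}+s_t$, the summand of the second sum equals

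$$\frac1t\|s_t-\bar s_{t-1}\|_J^2-t\|\bar s_t\|_J^2+(t-1)\|\bar s_{t-1}\|_J^2.$$

The last two terms telescope. The first is $\|s_t\|_J^2/t+O(F_tt^{-7/5})$, and the series $\sum_t(\|s_t\|_J^2-\operatorname{tr}J)/t$ converges almost surely. This proves (s9). □

## S6 Computations for the lifetime models

Here $p_\star(y)=xe^{-x}$ with $x=e^y$, and derivatives are taken with respect to $y$. Let $\tilde{\mathbb E}$ denote expectation when $X$ has the Gamma density $4xe^{-2x}$. By Proposition 1(b), $\kappa_{21}=-\frac12\tilde{\mathbb E}[\phi\phi']$.

In the first comparison, $\phi=s=X-1$, $\phi'=X$ and $h=4X-2X^2$. Hence

$$\delta_{21}=\mathbb E_\star X^2=2,\qquad\kappa_{21}=-\tfrac12\big(\tfrac32-1\big)=-\tfrac14.$$

In the second comparison, let $\psi$ be the digamma function, $Z=\log X-\psi(2)$ and $l=\log2$. The logarithm of a Gamma variable with shape $a$ and rate $b$ has mean $\psi(a)-\log b$ and variance $\psi'(a)$. This gives the following moments.

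| | $m=0$ | $m=1$ | $m=2$ |
|---|---|---|---|
| $\mathbb E_\star[ZX^m]$ | $-1$ | $0$ | $1$ |
| $\mathbb E_\star[Z^2X^m]$ | $\zeta+1$ | $\zeta-1$ | $2\zeta-2$ |
| $\tilde{\mathbb E}[ZX^m]$ | $-l$ | $\frac12-l$ | $\frac54-\frac32l$ |
| $\tilde{\mathbb E}[Z^2X^m]$ | $\zeta-1+l^2$ | $\zeta-1-l+l^2$ | $\frac32\zeta-1-\frac52l+\frac32l^2$ |

The space $V_2$ is spanned by $X-1$ and $u=1+Z(1-X)$. The table gives $\mathbb E_\star[u(X-1)]=0$ and $\mathbb E_\star u^2=\zeta$. We may thus take $\phi=u/\sqrt\zeta$. We have

$$u'=1-X-ZX,\qquad uu'=1-X+Z(1-3X+X^2)+Z^2(X^2-X).$$

It follows that

$$\mathbb E_\star(u')^2=1+2\zeta,\qquad\tilde{\mathbb E}[uu']=\frac\zeta2-\frac14-l+\frac{l^2}2.$$

These are the values of $\zeta\delta_{21}$ and $-2\zeta\kappa_{21}$. Since $\delta_{21}/|\kappa_{21}|\approx71.77$, the limit $\delta_{21}+(w-1)\kappa_{21}$ changes sign between $w=72$ and $w=73$.
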